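\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Partial counterfactual identification beyond the uplift bounds: exact algorithms and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a treatment changes an individual's outcome can be bounded from uplift scores, and a causal diagram can tighten these bounds. For discrete variables, the sharp bounds can always be computed. This paper shows that no such method exists when mediators are continuous. First, we prove that the sharp bounds are given by a polynomial-time recursion when the mediators lie on one directed path, and that they are NP-hard for every other diagram without hidden confounding. Then, we exhibit a diagram with four mediators on which they are uncomputable. Given exact histogram densities, it is undecidable whether the identified set is almost the whole uplift interval, or almost the single value obtained by assuming conditionally independent potential outcomes. With discrete mediators, the same distinction is NP-hard. The proof encodes games between entangled players in ordinary structural causal models.
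\end{abstract}

\section{Introduction}

A counterfactual question compares what happened to an individual with what would have happened under another action. Only one of the two outcomes is ever seen, so data usually confine the probability of a counterfactual event to an interval. The goal of \emph{partial counterfactual identification} is to find the smallest such interval, whose endpoints are called the \emph{sharp bounds}~\cite{balke,tian}.

Customer retention gives a concrete example. A company wants to know the proportion $\beta$ of \emph{persuadable} customers, who leave if ignored and stay if contacted. Verhelst, Mercier, Shrestha and Bontempi~\cite{verhelst} bound $\beta$ with the scores of an uplift model. They also give a point estimate, which assumes that the two potential outcomes are independent given the features. On their telecom data, the \emph{uplift bounds} leave $\beta$ anywhere between $0.52\%$ and $4.49\%$.

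The main hope for narrower intervals is causal structure. Between the call and the decision to leave lie \emph{mediators}, such as usage or the next bill, and a diagram relating them constrains $\beta$ further. When all variables have finite ranges, the sharp bounds for any diagram solve a polynomial program~\cite{zhang,duarte}. Many mediators, however, are continuous. It is natural to expect that a fine enough discretization, or a large enough relaxation, would give the sharp bounds to any requested accuracy. We prove that this is false.

This paper makes four contributions:
\begin{itemize}
\item An uncomputability theorem, which is the main result (Theorem~\ref{thm:main}). On one fixed diagram without hidden confounding, take inputs whose uplift interval is $[0,\frac12]$ and whose point estimate is $\frac14$. For arbitrarily small $\eps$, it is undecidable whether the identified set contains $[\eps,\frac12-\eps]$ or lies within $\eps$ of $\frac14$. In the worst case, no algorithm improves on the uplift bounds.
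\item A proof that the same distinction is NP-hard for finite ranges. Unless $\mathrm P=\mathrm{NP}$, the existing polynomial programs cannot be efficiently approximated, even on a fixed diagram.
\item A graphical criterion that separates polynomial-time from NP-hard diagrams with continuous mediators, with explicit sharp bounds in the first case (Theorems~\ref{thm:ordered} and~\ref{thm:unordered}).
\item An extension of the uncomputability theorem to interventional probabilities under hidden confounding (Corollary~\ref{cor:do}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:bounds} gives the graphical criterion, and Section~\ref{sec:uncomputable} proves the main theorem. Section~\ref{sec:consequences} draws its consequences, and Section~\ref{sec:conclusion} concludes with the limitations.

\section{Related work}
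\label{sec:related}

Sharp counterfactual bounds go back to Balke and Pearl~\cite{balke} and Tian and Pearl~\cite{tian}. Kallus~\cite{kallus} proves that the feature-averaged bounds, which are those of~\cite{verhelst}, are sharp when only baseline features are available. Bounds that use discrete mediators are given in~\cite{dawid,mueller,shulei}. Recent work proves the sharpness of closed-form bounds for multi-valued treatments and outcomes~\cite{shuli}, and gives a graphical criterion for linear causal bounds~\cite{bellot}.

Zhang, Tian and Bareinboim~\cite{zhang} and Duarte et al.~\cite{duarte} reduce discrete problems to polynomial programming, so these problems are decidable. Zaffalon et al.~\cite{zaffalon} show that exact computation is NP-hard when the diagram is part of the input. For continuous variables, there are methods that optimize over restricted families of mechanisms~\cite{padh}, and consistency is known under Lipschitz constraints~\cite{tan}. Implication between conditional independence statements is undecidable~\cite{li}, but that problem concerns exact properties of all distributions. To our knowledge, no earlier result shows that the sharp bounds of a given distribution cannot be approximated.

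The recursion in Section~\ref{sec:bounds} is that of nested, or bicausal, optimal transport~\cite{pflug}, which has been extended to causal diagrams in~\cite{cheridito}. Its approximation by adapted maps is studied in~\cite{beiglbock}. Our contribution there is to attain the optimum with mechanisms that see only their own parents in their own world. The construction masks group elements in the manner of Kilian~\cite{kilian}.

Section~\ref{sec:uncomputable} relies on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen~\cite{ji}. We use H{\aa}stad's long-code test and his decoding argument~\cite{hastad}, which Taller and Vidick~\cite{taller} have adapted to entangled players, together with hyperplane rounding~\cite{gw}. The new step is the correspondence between entangled strategies and classical counterfactual models.

\section{Notation}
\label{sec:notation}

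We work with structural causal models~\cite{pearl}. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$T,Y\in\{0,1\}$ & Randomized treatment and outcome\\
$X=(X_1,\dots,X_d)$ & Features, with finite ranges\\
$M_1,\dots,M_k$ & Mediators, with values in $[0,1)$ unless stated otherwise\\
$Y_t$ & Outcome under $\Do(T=t)$, also called \emph{world} $t$\\
$S_t(x)$ & $P(Y_t=1\mid X=x)$\\
$\beta$ & $P(Y_0=1,Y_1=0)$\\
$I(p)$ & Identified set of $\beta$ under the specification $p$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{diagram} is a directed acyclic graph on these variables, and $\pa(V)$ denotes the parents of $V$. The treatment has no parents and is an ancestor of $Y$. The features are not descendants of $T$, and their joint law is unrestricted. Every mediator lies on a directed path from $T$ to $Y$.

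\begin{definition}[Identified set]
A \emph{specification} $p$ consists of the law of $X$ and of a kernel $p_V(\cdot\mid\pa(V))$ for each $V\in\{M_1,\dots,M_k,Y\}$. A \emph{compatible model} is a family of measurable mechanisms $V=F_V(\pa(V),U_V)$ such that $F_V(w,U_V)$ has law $p_V(\cdot\mid w)$ for every $w$. The noises $U_V$ are independent of each other and of $(X,T)$. Both worlds use the same $X$ and the same noises. The \emph{identified set} $I(p)$ is the set of values of $\beta$ over all compatible models.
\end{definition}

A randomized experiment determines the kernels outside a null set of parent values, and such a set affects neither world. The other three joint probabilities of $(Y_0,Y_1)$ are known affine functions of $\beta$, so our results apply to them as well. The uplift bounds and the point estimate of~\cite{verhelst} are
\begin{gather}
\E[\max\{0,S_0(X)-S_1(X)\}]\le\beta\le\E[\min\{S_0(X),1-S_1(X)\}],\label{eq:uplift}\\
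\beta\approx\E[S_0(X)(1-S_1(X))].\label{eq:point}
\end{gather}

An algorithm needs a finite input. We use the simplest continuous distributions.

\begin{definition}[Histogram specification]
Divide $[0,1)$ into $n$ equal cells, and let $C_j$ be the cell containing $M_j$. In a \emph{histogram specification}, the conditional density of each mediator is constant on each cell, and every kernel depends on mediators only through their cells. The specification is given by complete tables of rational numbers.
\end{definition}

Two elementary properties will be used throughout.

\begin{lemma}
\label{lem:basic}
The set $I(p)$ is an interval. Moreover, suppose that $p$ and $p'$ have the same law of $X$ and that their kernels have densities. Then the Hausdorff distance between $I(p)$ and $I(p')$ is at most
\[
\sum_{t=0,1}\ \sum_V\E_{p,t}\big[\mathrm{TV}\big(p_V(\cdot\mid\pa(V)),\,p'_V(\cdot\mid\pa(V))\big)\big],
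\]
where $\E_{p,t}$ is the expectation in world $t$ under $p$, and $\mathrm{TV}$ is the total variation distance.
\end{lemma}
\begin{proof}
Take two compatible models. Let each node independently use its first mechanism with probability $\lambda$, and its second otherwise. This model is compatible, and its $\beta$ is a polynomial in $\lambda$. Hence $I(p)$ is an interval.

Now take a model for either specification. At each node, use fresh noise to pass the output through a maximal coupling of the two kernels. This gives a model for the other specification. If the two models first disagree in world $t$ at node $V$, then they agree on $\pa(V)$. The probability of this event is therefore at most the term $(t,V)$ of the sum.
\end{proof}

\section{Sharp bounds with continuous mediators}
\label{sec:bounds}

We call a diagram \emph{ordered} if, for any two mediators, one is an ancestor of the other. After relabeling, it then contains the path $T\to M_1\to\dots\to M_k\to Y$. The other edges are arbitrary.

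The bounds~\eqref{eq:uplift} come from coupling the two outcomes separately for each value of $X$. In an ordered diagram, we can repeat this at every step of the path. Write $M_{k+1}=C_{k+1}=Y$. Let $X^{(j)}$ collect the features with an arrow into at least one of $M_1,\dots,M_j$, with $X^{(0)}$ empty. Consider two histories $c=(c_1,\dots,c_{j-1})$ and $c'=(c'_1,\dots,c'_{j-1})$. Let $\Pi_j(x^{(j)},c,c')$ be the set of couplings between the law of $C_j$ given $(T=0,x^{(j)},c)$ and its law given $(T=1,x^{(j)},c')$. Starting from $\ell_{k+1}=\mathbf 1\{c_{k+1}=1,\ c'_{k+1}=0\}$, define
\begin{equation}
\label{eq:recursion}
\ell_{j-1}(x^{(j-1)},c,c')=\E\Big[\min_{q\in\Pi_j(X^{(j)},c,c')}\ \sum_{c_j,c_j'}q(c_j,c'_j)\,\ell_j(X^{(j)},cc_j,c'c'_j)\ \Big|\ X^{(j-1)}=x^{(j-1)}\Big].
\end{equation}
Put $\mathrm{LB}=\ell_0$, and define $\mathrm{UB}$ by replacing each minimum with a maximum. For $k=0$, these are the uplift bounds.

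It is not obvious that these bounds can be attained. The optimal coupling depends on the full history of both worlds, whereas a mechanism sees only its parents in one world. The following proof stores the missing information in the position of each mediator within its cell. In either world alone, this position is pure noise.

\begin{theorem}
\label{thm:ordered}
For every ordered diagram and every histogram specification, $I(p)=[\mathrm{LB},\mathrm{UB}]$. For a fixed diagram, both endpoints are computable exactly in polynomial time.
\end{theorem}
\begin{proof}
The recursion has a fixed number of levels, each made of polynomially many rational linear programs. This gives the running time. We treat $\mathrm{LB}$, since the argument for $\mathrm{UB}$ is identical and Lemma~\ref{lem:basic} supplies the values in between.

\emph{Validity.} In a compatible model, evaluate $\ell_j$ at the cell histories of the two worlds. Given $X$ and the noises of $M_1,\dots,M_{j-1}$, the two values of $C_j$ have a joint law in $\Pi_j$. The two earlier histories are functions of these noises and of $X^{(j-1)}$. They are thus independent of $X^{(j)}$ given $X^{(j-1)}$. It follows that $\E[\ell_j]\ge\E[\ell_{j-1}]$, and so $\beta=\E[\ell_{k+1}]\ge\ell_0$.

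\emph{Couplings as permutations.} Choose rational minimizers in~\eqref{eq:recursion}. Let $N$ be a common denominator of these minimizers and of all cell probabilities, and write $[N]=\{1,\dots,N\}$. For each configuration $w$ of the parents of $M_j$, with mediators reduced to their cells, fix a map $e_{j,w}$ on $[N]$ that sends the uniform law to the law of $C_j$ given $w$. Each chosen coupling is then the law of $(e_{j,w}(i),e_{j,w'}(i'))$, where $i$ is uniform and $i'$ is its image under some permutation of $[N]$.

Draw $X$ and independent uniform seeds $i_1,\dots,i_{k+1}\in[N]$. Build two histories step by step, using at step $j$ the permutation $i_j\mapsto i_j'$ of the optimal coupling. In this \emph{target process}, the event $\{c_{k+1}=1,c'_{k+1}=0\}$ has probability $\mathrm{LB}$. Let $z_j$ be the value of the features in $X^{(j)}\setminus X^{(j-1)}$, all of which are parents of $M_j$. The permutation used at step $j$ is a function of $(z_1,i_1,\dots,z_{j-1},i_{j-1},z_j)$. We take it to be the identity for feature values of probability zero.

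Let $\Gamma_j$ be the finite group of maps of sequences $(z_j,i_j,\dots,z_{k+1},i_{k+1})$ that fix every $z_l$ and apply to every $i_l$ a permutation depending only on the preceding entries. Let $\Gamma_{k+2}$ be trivial. The target process defines an element $\theta\in\Gamma_1$. Any $\sigma\in\Gamma_j$ can be written
\[
\sigma(z,i,\text{rest})=\big(z,\ \sigma_z(i),\ \sigma|_{z,i}(\text{rest})\big),\qquad \sigma|_{z,i}\in\Gamma_{j+1},
\]
and composition satisfies
\begin{equation}
\label{eq:composition}
(\tilde\sigma\sigma)_z=\tilde\sigma_z\sigma_z,\qquad(\tilde\sigma\sigma)|_{z,i}=\tilde\sigma|_{z,\sigma_z(i)}\ \sigma|_{z,i}.
\end{equation}

\emph{The model.} Divide each cell of $M_{j-1}$ into equal subcells labeled by $\Gamma_j$. The mechanism of $M_j$ reads a \emph{key} $\sigma\in\Gamma_j$ from the subcell of its parent $M_{j-1}$. For $j=1$, the key is the identity if $T=0$, and $\theta$ if $T=1$. The noise $(a,\rho,\xi)$ is uniform on $[N]\times\Gamma_{j+1}\times[0,1)$. The output is the point with
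\[
\text{cell }\ e_{j,w}(\sigma_{z_j}(a)),\qquad\text{subcell }\ \sigma|_{z_j,a}\,\rho,\qquad\text{relative position }\ \xi.
\]
For $Y$, only the first component is used. For any fixed parent values, $\sigma_{z_j}(a)$, $\sigma|_{z_j,a}\rho$ and $\xi$ are independent and uniform. The model is therefore compatible.

Let $\sigma$ and $\sigma'$ be the keys read at step $j$ in worlds $0$ and $1$. Put $i_j=\sigma_{z_j}(a)$ and $i'_j=\sigma'_{z_j}(a)$. Define $\theta^1=\theta$ and $\theta^{j+1}=\theta^j|_{z_j,i_j}$. We claim that $\sigma'=\theta^j\sigma$ at every step. This holds for $j=1$. If it holds at step $j$, then~\eqref{eq:composition} gives
\[
i'_j=\theta^j_{z_j}(i_j),\qquad\sigma'|_{z_j,a}\,\rho=\theta^{j+1}\,\sigma|_{z_j,a}\,\rho,
\]
so it holds at step $j+1$. Each $i_j$ is uniform given $X$ and the earlier noises. The cell histories of the two worlds thus follow the target process, and $\beta=\mathrm{LB}$.
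\end{proof}

The gain over~\eqref{eq:uplift} can be as large as possible. Take one mediator with three cells, on which the probability of $Y=1$ is $0$, $\frac12$ and $1$. Suppose it falls in the middle cell under control, and in each outer cell with probability $\frac12$ under treatment. The uplift interval is $[0,\frac12]$, while $\mathrm{LB}=\mathrm{UB}=\frac14$.

The theorem also extends beyond histograms. Every joint density is an $L^1$ limit of histograms, so by Lemma~\ref{lem:basic} the sharp bounds for arbitrary densities are limits of $\mathrm{LB}$ and $\mathrm{UB}$.

\subsection{Unordered mediators}

Unless $\mathrm P=\mathrm{NP}$, the ordered diagrams are the only tractable ones.

\begin{theorem}
\label{thm:unordered}
For every fixed diagram that is not ordered, it is NP-hard to decide whether $\inf I(p)=0$ for a histogram specification $p$.
\end{theorem}
\begin{proof}
Given a bipartite graph $E\subseteq[m]\times[m]$ and $r\le m$, it is NP-complete to decide whether $E$ contains a complete $r\times r$ subgraph~\cite[GT24]{garey}. Choose two mediators $A$ and $B$, neither an ancestor of the other, and make the features constant. Let $A$ draw a uniform number $a\in[m]$, and let $B$ draw a uniform number $b\in[m]$. Let the cell of every mediator record $T$, together with whichever of $a,b$ were drawn at that mediator or at its ancestors. Then $Y$ can read $(T,a,b)$ from its parents. Set $Y=\mathbf 1\{a\le r,\ b\le r\}$ if $T=0$, and $Y=\mathbf 1\{(a,b)\in E\}$ if $T=1$.

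Condition on the noises of the proper ancestors of $A$ and $B$. The pairs $(a_0,a_1)$ and $(b_0,b_1)$ of values in the two worlds are then independent couplings of uniform laws. Conversely, any two such couplings can be realized, because both mechanisms can read $T$. The value of $\beta$ is bilinear in the two couplings. By Birkhoff's theorem, its minimum is attained at a pair of permutations. Hence $m^2\inf I(p)$ is the smallest number of non-edges between two vertex sets of size $r$, one on each side.
\end{proof}

\section{Uncomputability of the sharp bounds}
\label{sec:uncomputable}

We now turn to the diagram $G^\star$ with four features, four mediators and the parent sets
\begin{gather*}
\pa(M_i)=\{T,X_i\}\quad(i=1,2,3),\\
\pa(M_4)=\{T,M_1,M_2,M_3\},\qquad\pa(Y)=\{T,X_4,M_4\}.
\end{gather*}

The idea is as follows. The joint law of a mediator across the two worlds defines an operator on $L^2[0,1)$, and this operator depends only on that mediator's feature. Parallel mediators have independent noises, so their operators act on different factors of a tensor product. The mechanism of $M_4$ supplies a vector in that tensor product. These are the ingredients of a game between separated players who share an entangled state, although the causal model is entirely classical.

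\subsection{Two-player games}

In a game, a referee draws questions $(u,v)$ from a rational law on a finite set. Alice sees $u$ and answers $i\in\mathcal A$. Bob sees $v$ and answers $j\in\mathcal B$. Both answer sets are finite, and a known rule decides whether the players win. In a \emph{projection game}, they win if $i=r_{uv}(j)$, for given maps $r_{uv}:\mathcal B\to\mathcal A$.

A \emph{measurement} is a family of positive semidefinite operators that sum to the identity. It is \emph{projective} if they are orthogonal projections. An \emph{entangled strategy} consists of a unit vector $\psi$ in a tensor product of two Hilbert spaces, and of measurements $(P^u_i)_i$ and $(Q^v_j)_j$ on the two factors. The answers $(i,j)$ have probability $\langle\psi,(P^u_i\otimes Q^v_j)\psi\rangle$. The supremum of the winning probability is denoted $\omega^*$. It is the same in finite and infinite dimension, since one can truncate the Schmidt decomposition of $\psi$ and compress the measurements.

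We use three known results.
\begin{itemize}
\item[(F1)] \emph{$\mathrm{MIP}^*=\mathrm{RE}$}~\cite{ji}. An algorithm maps each Turing machine to a game, with questions $(x,y)$ and answers $(a,b)$, with the following properties. If the machine does not halt, then $\omega^*\le\frac12$. If it halts, there are projective measurements $(P^x_a)_a$ and $(P^y_b)_b$ on one finite-dimensional space such that, for all $(x,y)$ of positive probability, $P^x_a$ commutes with $P^y_b$, and $P^x_aP^y_b=0$ for losing answers.\footnote{This is the perfect projective, consistent and commuting strategy of~\cite{ji}, restricted to the support of its state. We regard the question sets of the two players as disjoint.}
\item[(F2)] \emph{Parallel repetition}~\cite{dsv}. For all $\lambda,\tau>0$ there is an integer $m$ with the following property. If a projection game has $\omega^*\le1-\lambda$, then the game of winning $m$ independent copies simultaneously has $\omega^*\le\tau$.
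\item[(F3)] \emph{Hardness of label cover}~\cite{almss,raz}. For every $\tau>0$ there are answer sets for which it is NP-hard to distinguish projection games that some deterministic strategy always wins from those that no deterministic strategy wins with probability above $\tau$.
\end{itemize}

Call a projection game \emph{perfect} if there are projective measurements on some $\mathbb R^D$ such that
\begin{equation}
\label{eq:perfect}
P^u_i=\sum_{j:\ r_{uv}(j)=i}Q^v_j\qquad\text{for all $i$ and all $(u,v)$ of positive probability.}
\end{equation}
The next lemma is the standard oracularization argument (see~\cite{ji}). We include its proof for completeness.

\begin{lemma}
\label{lem:games}
For every $\tau>0$, an algorithm maps each Turing machine to a projection game that is perfect if the machine halts, and has $\omega^*\le\tau$ otherwise.
\end{lemma}
\begin{proof}
Start from the game in (F1). Send $v=(x,y)$ to Bob, who must answer a winning pair $(a,b)$. Any other answer is read as a fixed winning pair.\footnote{If some $(x,y)$ of positive probability has no winning pair, the machine does not halt. We then output a fixed game with $\omega^*\le\tau$, for instance one in which Alice must guess Bob's uniformly random question.} Send $x$ or $y$ to Alice, with probability $\frac12$ each. The players win if her answer equals the corresponding entry of his.

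If the machine halts, $Q^{xy}_{ab}=P^x_aP^y_b$ satisfies~\eqref{eq:perfect}. The matrices can be made real by replacing each complex entry with its $2\times2$ real representation.

Suppose the machine does not halt, and that a finite-dimensional strategy wins the new game with probability $1-\lambda\ge\frac12$. By Naimark dilation, we may take its measurements to be projective. Write $\psi$ in Schmidt form as a nonnegative diagonal matrix $\Lambda$, and transpose Bob's operators. The probability associated with projections $P$ and $Q$ is then $\|P\Lambda Q\|_{\mathrm{HS}}^2=\tr(P\Lambda Q\Lambda)$.

For a family of matrices, let $\|\cdot\|^2$ be the squared Hilbert--Schmidt norm, summed over its answer indices and averaged over $(x,y)$. Let $Q_{a\cdot}$ and $Q_{\cdot b}$ be the marginals of Bob's measurement. Each of the two checks fails with probability at most $2\lambda$, so
\[
\|P^x_a\Lambda-\Lambda Q_{a\cdot}\|\le2\sqrt\lambda,\qquad\|P^y_b\Lambda-\Lambda Q_{\cdot b}\|\le2\sqrt\lambda.
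\]
The form $[Z,Z']=\E\sum_b\tr(Z_b\Lambda Z'_b\Lambda)$ is positive semidefinite on Hermitian families. For $P=(P^y_b)$ and $Q=(Q_{\cdot b})$, we have $[P,Q]\ge1-2\lambda$ and $[Q,Q]\le1$. The Cauchy--Schwarz inequality gives $[P,P]\ge1-4\lambda$, that is, $\|P^y_b\Lambda-\Lambda P^y_b\|\le\sqrt{8\lambda}$. Therefore
\[
\|P^x_a\Lambda P^y_b-\Lambda Q_{ab}\|\le\|\Lambda P^y_b-\Lambda Q_{\cdot b}\|+\|P^x_a\Lambda-\Lambda Q_{a\cdot}\|\le7\sqrt\lambda.
\]
Since $Q_{ab}=0$ for losing pairs, the measurements $P^x$ and $(P^y)^\top$ lose the original game with probability at most $49\lambda$. Hence $\lambda\ge1/98$.

Finally, apply (F2). A repeated projection game is a projection game, and tensor products preserve~\eqref{eq:perfect}.
\end{proof}

\subsection{From a game to a specification}

Fix a projection game and a rational $\eta\in(0,\frac12)$. Draw independently:
\begin{itemize}
\item the questions $(u,v)$;
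\item uniform functions $f:\mathcal A\to\{\pm1\}$ and $g:\mathcal B\to\{\pm1\}$, and a uniform sign $s$;
\item a function $\nu:\mathcal B\to\{\pm1\}$ whose values are independent and equal to $-1$ with probability $\eta$.
\end{itemize}
Put $h(j)=s\,f(r_{uv}(j))\,g(j)\,\nu(j)$. The features are
\[
X_1=(u,f),\qquad X_2=(v,g),\qquad X_3=(v,h),\qquad X_4=s.
\]

Take an even number of cells, large enough to give one cell the label $0$ and another cell to each value $(v,h)$. Let $\chi(m)=1$ for $m<\frac12$, and $\chi(m)=-1$ otherwise. The kernels are as follows:
\begin{itemize}
\item $M_1$, $M_2$ and $M_4$ are uniform on $[0,1)$, whatever their parents;
\item $M_3$ is uniform on cell $0$ if $T=0$, and on the cell labeled $X_3$ if $T=1$;
\item $2Y-1$ equals $\chi(M_4)$ if $T=0$, and $s\,\chi(M_4)$ if $T=1$.
\end{itemize}
This is a histogram specification $p$ on $G^\star$, computable from the game. Its scores are $S_0(x)=S_1(x)=\frac12$. The uplift interval is thus $[0,\frac12]$, the point estimate~\eqref{eq:point} is $\frac14$, and
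\begin{equation}
\label{eq:kappa}
\beta=\tfrac12P(Y_0\ne Y_1)=\tfrac14(1-\kappa),\qquad\kappa=\E[(2Y_0-1)(2Y_1-1)].
\end{equation}

We first turn a perfect strategy into causal models.

\begin{lemma}
\label{lem:wide}
If the game is perfect, then $I(p)\supseteq[\frac12\sqrt\eta,\ \frac12-\frac12\sqrt\eta]$.
\end{lemma}
\begin{proof}
The matrices $P^u(f)=\sum_if(i)P^u_i$ and $Q^v(g)=\sum_jg(j)Q^v_j$ are symmetric and orthogonal. They satisfy $Q^v(g)Q^v(g')=Q^v(gg')$, and~\eqref{eq:perfect} gives $P^u(f)=Q^v(f\circ r_{uv})$.

Up to null sets, $\mathbb R^D$ with the standard Gaussian measure is isomorphic to $[0,1)$ with the uniform measure. We may therefore regard $M_1$ and $M_2$ as standard Gaussian vectors. Let their noises be independent standard Gaussian vectors $a$ and $b$, and set
\[
(M_1,M_2)=(a,b)\ \text{ if }T=0,\qquad(M_1,M_2)=(P^u(f)a,\ Q^v(g)b)\ \text{ if }T=1.
\]
Each mechanism uses only its own parents, and has the right kernel by orthogonality. Use any compatible mechanism for $M_3$.

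The noise of $M_4$ contains a uniform sign $\zeta$. When $T=1$, the mechanism reads $(v,h)$ from the cell of $M_3$. It places $M_4$ uniformly in the half of $[0,1)$ specified by
\[
\chi(M_4)=\zeta\sign\langle M_1,M_2\rangle\ \text{ if }T=0,\qquad\chi(M_4)=\zeta\sign\langle M_1,Q^v(h)M_2\rangle\ \text{ if }T=1.
\]
Where this does not define a sign, use $\chi(M_4)=\zeta$. Because of $\zeta$, the kernel of $M_4$ is uniform for all parent values.

Since $P^u(f)Q^v(h)Q^v(g)=s\,Q^v(\nu)$, almost surely
\[
2Y_0-1=\zeta\sign\langle a,b\rangle,\qquad2Y_1-1=\zeta\sign\langle a,Q^v(\nu)b\rangle.
\]
Let $\vartheta\in[0,\pi]$ be the angle between $b$ and $Q^v(\nu)b$. By the rotation invariance of $a$, the two signs differ with conditional probability $\vartheta/\pi\le\sin(\vartheta/2)$. The average of $Q^v(\nu)$ over $\nu$ is $1-2\eta$ times the identity, so $\E[\cos\vartheta]=1-2\eta$. Jensen's inequality gives
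\[
P(Y_0\ne Y_1)\le\sqrt{\E[(1-\cos\vartheta)/2]}=\sqrt\eta.
\]
Thus $\beta\le\frac12\sqrt\eta$. Replacing $\zeta$ by $-\zeta$ when $T=1$ gives a compatible model with $\beta\ge\frac12-\frac12\sqrt\eta$. Lemma~\ref{lem:basic} supplies the values in between.
\end{proof}

Conversely, any causal model that correlates the two outcomes yields an entangled strategy.

\begin{lemma}
\label{lem:narrow}
Every model compatible with $p$ satisfies $\kappa^2\le\omega^*/(4\eta)$.
\end{lemma}
\begin{proof}
The noise of $M_4$ is independent of $X$ and of the other noises. It suffices to prove the bound conditionally on each of its values, so we fix it.

\emph{Operators.} Let $H=L^2[0,1)$, and let $\xi\in[0,1)$ be the relative position of $M_3$ in its cell. In world $0$, the cell of $M_3$ is constant. Hence $\chi(M_4)=\psi(M_1,M_2,\xi)$ for a function $\psi$ that does not depend on the features. In world $1$, $\chi(M_4)=\psi_{v,h}(M_1,M_2,\xi)$ for a function that depends only on $(v,h)$. These functions take values $\pm1$, so they are unit vectors of $H\otimes H\otimes H$.

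Let $W_t=F_{M_1}(t,(u,f),U_{M_1})$. Both $W_0$ and $W_1$ are uniform, so the formula
\[
\langle\phi',K_{u,f}\,\phi\rangle=\E[\phi'(W_1)\,\phi(W_0)],\qquad\phi,\phi'\in H,
\]
defines an operator $K_{u,f}$ of norm at most $1$. Define $L_{v,g}$ from $M_2$, and $O_{v,h}$ from $\xi$, in the same way. The three noises are independent, so
\[
\E[(2Y_0-1)(2Y_1-1)\mid X]=s\,\langle\psi_{v,h},(K_{u,f}\otimes L_{v,g}\otimes O_{v,h})\psi\rangle.
\]
Indeed, the underlying identity of bilinear forms holds for product functions, and it extends by continuity.

Put $\varphi_{v,h}=(\mathrm{Id}\otimes\mathrm{Id}\otimes O_{v,h}^*)\psi_{v,h}$, which has norm at most $1$. Give the first tensor factor to Alice and the other two to Bob, and write $L_{v,g}$ for $L_{v,g}\otimes\mathrm{Id}$. Then
\begin{equation}
\label{eq:tensor}
\kappa=\E\big[s\,\langle\varphi_{v,h},(K_{u,f}\otimes L_{v,g})\psi\rangle\big].
\end{equation}

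\emph{Fourier expansion.} For $R\subseteq\mathcal A$, let $f_R=\prod_{i\in R}f(i)$. Define $g_J$, $h_J$ and $\nu_J$ likewise for $J\subseteq\mathcal B$. Expand
\[
K_{u,f}=\sum_Rf_R\widehat K_{u,R},\qquad L_{v,g}=\sum_Jg_J\widehat L_{v,J},\qquad\varphi_{v,h}=\sum_Jh_J\widehat\varphi_{v,J}.
\]
Parseval's identity gives
\begin{equation}
\label{eq:parseval}
\sum_R\widehat K_{u,R}^*\widehat K_{u,R}\preceq\mathrm{Id},\qquad\sum_J\widehat L_{v,J}^*\widehat L_{v,J}\preceq\mathrm{Id},\qquad\sum_J\|\widehat\varphi_{v,J}\|^2\le1.
\end{equation}
For given $(u,v)$, let $R(J)$ be the set of answers $i$ with an odd number of preimages in $J$ under $r_{uv}$. Then $h_J=s^{|J|}f_{R(J)}\,g_J\,\nu_J$. Averaging~\eqref{eq:tensor} over $s,f,g,\nu$ yields
\[
\kappa=\E_{u,v}\sum_{|J|\text{ odd}}(1-2\eta)^{|J|}\big\langle\widehat\varphi_{v,J},(\widehat K_{u,R(J)}\otimes\widehat L_{v,J})\psi\big\rangle.
\]
Now apply the Cauchy--Schwarz inequality, the last bound in~\eqref{eq:parseval}, and $(1-2\eta)^{2|J|}\le e^{-4\eta|J|}\le1/(4\eta|J|)$. We obtain
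\begin{equation}
\label{eq:decode}
4\eta\,\kappa^2\le\E_{u,v}\sum_{|J|\text{ odd}}\frac1{|J|}\,\big\|(\widehat K_{u,R(J)}\otimes\widehat L_{v,J})\psi\big\|^2.
\end{equation}

\emph{The strategy.} The players share $\psi$. Alice measures $(\widehat K_{u,R}^*\widehat K_{u,R})_R$ and Bob measures $(\widehat L_{v,J}^*\widehat L_{v,J})_J$. By~\eqref{eq:parseval}, one extra outcome completes each family to a measurement. A player who obtains a nonempty set answers a uniform element of it, and otherwise answers arbitrarily.

The outcomes $(R,J)$ have probability $\|(\widehat K_{u,R}\otimes\widehat L_{v,J})\psi\|^2$. If $|J|$ is odd, then $R(J)$ is nonempty and each of its elements has a preimage in $J$. On the outcomes $(R(J),J)$, the players therefore win with probability at least $1/|J|$. So the right side of~\eqref{eq:decode} is at most their winning probability, which is at most $\omega^*$.
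\end{proof}

\subsection{The main theorem}

Fix a rational $\eps\in(0,\frac18)$. Consider specifications on $G^\star$ with strictly positive kernels and with $S_0(x)=S_1(x)=\frac12$ for all $x$. Call such a specification
\[
\text{\emph{wide} if }I(p)\supseteq[\eps,\tfrac12-\eps],\qquad\text{\emph{narrow} if }I(p)\subseteq[\tfrac14-\eps,\tfrac14+\eps].
\]
In the first case, the uplift bounds~\eqref{eq:uplift} are almost sharp. In the second, the point estimate~\eqref{eq:point} is almost exact in every compatible model.

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] An algorithm maps each Turing machine to a histogram specification on $G^\star$ that is wide if the machine halts, and narrow otherwise. Distinguishing wide from narrow specifications is therefore undecidable.
\item[(b)] If the mediators of $G^\star$ have finite ranges instead, distinguishing wide from narrow specifications is NP-hard.
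\end{itemize}
\end{theorem}
\begin{proof}
Take $\eta=\eps^2$ and $\tau=\eps^4$.

(a) Apply the construction above to the game of Lemma~\ref{lem:games}. If the machine halts, Lemma~\ref{lem:wide} gives $I(p)\supseteq[\frac\eps2,\frac12-\frac\eps2]$. Otherwise, Lemma~\ref{lem:narrow} gives $|\kappa|\le\eps/2$, and~\eqref{eq:kappa} gives $|\beta-\frac14|\le\eps/8$.

To obtain strict positivity, mix each of the five kernels with the uniform law, giving the latter weight $\eps/40$. The scores remain $\frac12$. By Lemma~\ref{lem:basic}, the interval $I(p)$ moves by at most $\eps/4$ in Hausdorff distance. It is thus wide in the first case and narrow in the second.

(b) Apply the construction to the games of (F3), with $M_1,M_2,M_4$ replaced by uniform signs and $M_3$ by its cell label. The answer sets have constant size, so the tables are built in polynomial time.

A deterministic strategy that always wins satisfies~\eqref{eq:perfect} with $D=1$. The model of Lemma~\ref{lem:wide}, with uniform signs $a$ and $b$, then has $P(Y_0\ne Y_1)=\eta$. The conclusion of that lemma follows as before.

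In the other case, the proof of Lemma~\ref{lem:narrow} applies with $\psi\in\mathbb R^2\otimes\mathbb R^2$. Write its Schmidt decomposition as $\psi=\lambda_1\phi_1+\lambda_2\phi_2$, with unit product vectors $\phi_l$ and $\lambda_1^2+\lambda_2^2=1$. The winning probability of the strategy has the form $\langle\psi,Z\psi\rangle$ with $Z$ positive semidefinite. Hence
\[
\langle\psi,Z\psi\rangle\le2\sum_l\lambda_l^2\langle\phi_l,Z\phi_l\rangle\le2\tau,
\]
because a strategy with a product state is a mixture of deterministic strategies. It follows that $|\kappa|\le\eps$ and $|\beta-\frac14|\le\eps/4$. Mixing with the uniform law as in (a) completes the proof.
\end{proof}

\section{Consequences for partial identification}
\label{sec:consequences}

\subsection{Algorithms and proofs}

For discrete problems, the method of~\cite{duarte} produces valid intervals that shrink toward the sharp one. Theorem~\ref{thm:main} excludes any such method for continuous mediators, however long it is allowed to run.

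\begin{corollary}
\label{cor:algorithms}
The following statements hold for histogram specifications on $G^\star$.
\begin{itemize}
\item[(i)] No algorithm approximates either endpoint of $I(p)$ within a fixed error smaller than $\frac18$. In particular, no computable choice of discretization guarantees this accuracy.
\item[(ii)] Suppose that, on each input $p$, an algorithm prints a finite or infinite list of rational intervals that all contain $I(p)$. Then there is a narrow $p$ for which every printed interval contains $[\eps,\frac12-\eps]$.
\item[(iii)] If ZFC is consistent, there is a narrow $p$ for which ZFC cannot prove that $I(p)$ omits any point of $[\eps,\frac12-\eps]$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The lower endpoint is at most $\eps$ in the wide case, and at least $\frac14-\eps$ in the narrow case. For small $\eps$, such an approximation would decide the halting problem. The upper endpoint is symmetric. The claim about discretization follows because sharp bounds are computable for finite ranges~\cite{zhang,duarte}.

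(ii) Otherwise, a machine would fail to halt exactly when the algorithm, run on its specification, eventually prints an interval that does not contain $[\eps,\frac12-\eps]$. The non-halting machines would be recursively enumerable, which is false.

(iii) Use the machine that searches for a contradiction in ZFC. It does not halt, so its specification is narrow. By Theorem~\ref{thm:main}, a proof that this specification is not wide would prove the consistency of ZFC. G\"odel's second incompleteness theorem excludes such a proof.
\end{proof}

\subsection{Causal effects under hidden confounding}

The obstruction also affects questions about a single world. Consider two treatments that have each been tested alone, and ask for the effect of giving both.

\begin{corollary}
\label{cor:do}
There is a fixed diagram with hidden confounders, and with binary variables $Z_0,Z_1,Y^\dagger$, on which the following problem is undecidable. Given an observational law described by rational histograms, distinguish whether the identified set of $P(Y^\dagger=1\mid\Do(Z_0=1,Z_1=1))$ contains $[\eps,\frac12-\eps]$ or lies within $\eps$ of $\frac14$.
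\end{corollary}
\begin{proof}
Take the specification $p$ from the proof of Theorem~\ref{thm:main}(a), before mixing. Lemmas~\ref{lem:wide} and~\ref{lem:narrow} use $M_4$ only through $\chi(M_4)$, so we may replace $M_4$ by this sign.

Make two copies $M_i^0$ and $M_i^1$ of each mediator, sharing the features. In copy $t$, replace the parent $T$ by $Z_t$. Give $M_i^0$ and $M_i^1$ a common hidden parent $U_i$, with $U_1,\dots,U_4$ independent. Let $Y^\dagger$ have parents $M_4^0$, $M_4^1$ and $X_4$.

In the observational law, $Z_0=1-Z_1$ is a fair coin, randomized independently of $X$ and of the $U_i$. The copy with $Z_t=1$ follows the kernels of $p$ at $T=t$. The variables of the other copy are uniform and independent. Finally, $Y^\dagger=\mathbf 1\{M_4^0=1,\ X_4M_4^1=-1\}$. All eight parent configurations of $Y^\dagger$ occur, so the data determine its mechanism.

Consider any model that reproduces this law, and merge the private noises of the mediators into the $U_i$. The mechanisms of $M_i^t$ at $Z_t=1$ then define, up to null sets, a model compatible with $p$. Its $\beta$ equals $P(Y^\dagger=1\mid\Do(Z_0=1,Z_1=1))$. Conversely, a model compatible with $p$ gives such a model, by using private uniform noise when $Z_t=0$. The identified set is therefore $I(p)$.
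\end{proof}

\subsection{Discussion}

The difficulty is not one of estimation, since the inputs are exact finite tables. Nor does it rest on exact independences: by Lemma~\ref{lem:basic}, the gap survives every small perturbation of the kernels. It arises because a continuous mediator can carry a dependence between the two worlds that neither world reveals. Along one path, this freedom removes constraints and makes the problem easy. Across parallel mediators, it reproduces entanglement of unbounded dimension.

There is a practical warning here. A discrete model on a grid refining the histogram lifts to a compatible continuous model, by adding uniform noise within cells. Discretized bounds therefore lie \emph{inside} the identified set, and they may exclude the true $\beta$. By Corollary~\ref{cor:algorithms}, no computable rule can tell in general when the grid is fine enough.

\section{Conclusion}
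\label{sec:conclusion}

We have studied how far a causal diagram can be used to improve on the uplift bounds when mediators are continuous. For ordered mediators, the sharp bounds follow from a recursion of transport problems. For every other diagram without hidden confounding, they are NP-hard. On a diagram with four mediators, no algorithm can guarantee a fixed improvement over the uplift bounds, even on inputs where the counterfactual probability is almost point identified.

These results have limitations. The negative ones concern the worst case, and their inputs are built for the proof. They allow arbitrary measurable mechanisms, as the usual definition of the identified set does, and they do not cover mechanisms with a known Lipschitz constant. The positive result assumes independent noises, which randomizing the treatment does not ensure. Finally, we have not determined which unordered diagrams have computable bounds. That classification is a natural next question.

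\end{document}
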